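\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}

\newcommand{\luk}{\textup{\L}}
\newcommand{\power}{\mathcal{P}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\logic}[1]{\mathbf{#1}}
\newcommand{\model}[1]{\mathcal{#1}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Oo}{\mathcal{O}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Completeness of {\L}ukasiewicz Coalition Logics]{A Short Completeness Proof for\\ Finite-Valued {\L}ukasiewicz Coalition Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

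\begin{document}

\begin{abstract}
The modal logics $\logic{P}_n$ and $\logic{TP}_n$ of Kroupa and Teheux describe coalitions whose power is measured in a finite {\L}ukasiewicz chain. Their completeness was originally proved by building infinite canonical models and then filtrating them in several stages. In this paper we obtain both completeness theorems, together with the finite model property, from one finite model whose effectivity functions are given by a max--min formula. The logics are taken with the axioms of liveness and $N$-maximality. These two axioms are missing from the lists in the arXiv text of the original paper, and we show that the theorems fail without either of them. We also show that the distribution axiom of $\logic{TP}_n$ is redundant, which Kroupa and Teheux left open.
\end{abstract}
\maketitle

\section{Introduction}

An effectivity function records which sets of outcomes each group of agents is able to enforce. Pauly's Coalition Logic \cite{Pauly} is the modal logic of neighborhood models that carry a playable effectivity function at every state. Goranko, Jamroga and Turrini \cite{GJT} showed that the effectivity functions of game forms satisfy a stronger condition, true playability, and they added to the language a modality that detects it.

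Kroupa and Teheux \cite{KT} carried this theory over to the scale
\[
\luk_n=\left\{0,\tfrac1n,\dots,\tfrac{n-1}{n},1\right\},\qquad n\geq 1.
\]
Their main results \cite[Theorems 5.18 and 5.29]{KT} state that two modal extensions $\logic{P}_n$ and $\logic{TP}_n$ of $(n+1)$-valued {\L}ukasiewicz logic are complete, respectively, for playable models and for standard truly playable enriched models, and that finite models suffice in both cases.\footnote{All references to numbered statements and to the axioms of \cite{KT} concern its arXiv text.} The proof starts with an infinite canonical model. The grand coalition is treated there by a separate clause, so that playability has to be reached through the auxiliary notions of semi-playability and regularity. A finite model is then obtained by filtrating, restricting to two-valued arguments, verifying playability again, and lifting the result back to $\luk_n$. For $\logic{TP}_n$ one also needs a canonical accessibility relation, the truth lemma for normal {\L}ukasiewicz modal logics \cite{HT}, and a filtration of that relation. Many-valued neighborhood semantics has since been studied in general terms \cite{CN}, and there are coalgebraic completeness theorems \cite{HP,KPT,LL}, which take as input a one-step completeness result for the structures at hand.

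In this paper we write down a finite model at once and omit all the intermediate objects above. The starting point is Lewis's method for two-valued logics without nested modalities in their axioms \cite{Lewis}: take finitely many representative maximal consistent sets, name each set of representatives by a formula, and read the neighborhoods off these names. For $n\geq 2$ the method does not apply as it stands, since an $\luk_n$-valued function, such as the constant $\frac1n$, need not have a name. We therefore name only sets of states, and let a coalition use as its strategies the sets whose names it can enforce. The value of a function is then a maximum of minima. This has the same shape as the effectivity function of a game form \cite[Definition 3.1]{KT}, and it is another way of writing the lifting in \cite[Lemma 4.8]{KT}. The saving comes from applying it directly to the names, and to all coalitions alike. Four of the six playability conditions hold because of the shape of the formula, and each of the other two follows from the corresponding axiom. The same model serves both logics.

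Section \ref{sec:play} contains the facts about playability that we need. The logics are defined in Section \ref{sec:logic}. We include two axioms, expressing liveness and $N$-maximality, that are used in the proofs of \cite{KT} but do not appear in its lists of axioms; Remark \ref{rem:axioms} shows that this correction is unavoidable. In Section \ref{sec:comp} we construct the model and prove the main results, Theorem \ref{thm:P} and Theorem \ref{thm:TP}. The redundancy of the distribution axiom is shown in Remark \ref{rem:K}. No result of \cite{KT} and no modal completeness theorem is assumed. We use two known facts about propositional {\L}ukasiewicz logic, and both are proved in Appendix \ref{app}.

\section{Playable $\luk_n$-valued effectivity functions}\label{sec:play}

We fix $n\geq1$ and a finite set $N$ of players, whose subsets are the \emph{coalitions}. As in \cite{KT}, both $N$ and every set $S$ of outcome states have at least two elements. The operations of $\luk_n$ (see Appendix \ref{app}) act pointwise on $\luk_n^S$, and $\chi_X$ is the characteristic function of $X\subseteq S$.

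\begin{definition}[{\cite[Definitions 4.1 and 4.2]{KT}}]\label{def:play}
An \emph{$\luk_n$-valued effectivity function} on $S$ is any map $E\colon\power N\times\luk_n^S\to\luk_n$. It is \emph{playable} if the following conditions hold for all coalitions $C,D$ and all $f,g\in\luk_n^S$:
\begin{enumerate}
\item \emph{outcome monotonicity}: $E(C,f)\leq E(C,g)$ if $f\leq g$;
\item \emph{homogeneity}: $E(C,f\star f)=E(C,f)\star E(C,f)$ for $\star\in\{\oplus,\odot\}$;
\item \emph{liveness}: $E(C,1)=1$;
\item \emph{safety}: $E(C,0)=0$;
\item \emph{superadditivity}: $E(C,f)\wedge E(D,g)\leq E(C\cup D,f\wedge g)$ if $C\cap D=\varnothing$;
\item \emph{$N$-maximality}: $\neg E(\varnothing,\neg f)\leq E(N,f)$.
\end{enumerate}
It is \emph{truly playable} if, in addition, there is $Z\subseteq S$ such that $E(\varnothing,f)=1$ holds exactly when $f\geq\chi_Z$.\footnote{In \cite{KT} the lower bound is written as the $n$-th $\odot$-power of some $g\in\luk_n^S$. That power equals $\chi_Z$ for $Z=g^{-1}(1)$.}
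\end{definition}

For $0<a\in\luk_n$, put $\tau_a(x)=1$ if $x\geq a$ and $\tau_a(x)=0$ otherwise. By Lemma~\ref{lem:tau}, this map is a composition of the maps $x\mapsto x\oplus x$ and $x\mapsto x\odot x$. We fix one such composition and also use $\tau_a$ as a term. Every homogeneous $E$ thus satisfies
\begin{equation}\label{eq:hom}
E(C,\tau_a(f))=\tau_a(E(C,f)).
\end{equation}

\begin{lemma}\label{lem:true}
Let $E$ be a playable $\luk_n$-valued effectivity function on $S$.
\begin{enumerate}
\item[(i)] If $S$ is finite, then $E$ is truly playable.
\item[(ii)] If $E$ is truly playable, then for every $f\in\luk_n^S$,
\[
E(\varnothing,f)=\min\{f(s)\mid s\in S,\ E(\varnothing,\neg\chi_{\{s\}})=0\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The finite set $\{f\mid E(\varnothing,f)=1\}$ contains $1$, is upward closed and is closed under $\wedge$. Hence it equals $\{f\mid f\geq g\}$ for some $g$. By homogeneity it contains $g\odot g$, and $g\odot g\geq g$ forces $g$ to be $\{0,1\}$-valued.

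(ii) Take $Z$ as in Definition \ref{def:play}; it is nonempty by safety. For $a>0$, identity \eqref{eq:hom} shows that $E(\varnothing,f)\geq a$ if and only if $\tau_a(f)\geq\chi_Z$. Therefore $E(\varnothing,f)=\min_{s\in Z}f(s)$. In particular, $E(\varnothing,\neg\chi_{\{s\}})=0$ if and only if $s\in Z$.
\end{proof}

\section{$\luk_n$-valued modal logics and their semantics}\label{sec:logic}

\subsection{Neighborhood semantics}
The formulas of $\lang$ are built from a countably infinite set $\Prop$ of variables by means of $1$, $\neg$, $\to$ and a unary modality $[C]$ for each coalition $C$. The language $\lang^+$ has one more unary modality $[\Oo]$. The other propositional connectives are the usual abbreviations.

\begin{definition}[{\cite[Section 5]{KT}}]
An \emph{$\luk_n$-frame} $(S,E)$ assigns to each $u\in S$ an $\luk_n$-valued effectivity function $E(u)$ on $S$. It is \emph{(truly) playable} if all the $E(u)$ are. An \emph{enriched $\luk_n$-frame} has also a relation $R\subseteq S\times S$, and it is \emph{standard} if
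\begin{equation}\label{eq:R}
R=\{(u,s)\mid E(u)(\varnothing,\neg\chi_{\{s\}})=0\}.
\end{equation}
An \emph{(enriched) $\luk_n$-model} consists of an (enriched) $\luk_n$-frame and a map $\Val\colon S\times\Prop\to\luk_n$. Properties of the frame are attributed to the model as well.
\end{definition}

The map $\Val$ extends to all formulas by the operations of $\luk_n$ and the clauses
\[
\Val(u,[C]\phi)=E(u)(C,\Val(-,\phi)),\qquad
\Val(u,[\Oo]\phi)=\min_{(u,s)\in R}\Val(s,\phi).
\]
The second clause applies in enriched models, with $\min\varnothing=1$. A formula is \emph{true} in a model if it has value $1$ at all states, and \emph{valid} in a frame if it is true in all models on that frame. By Lemma \ref{lem:true}(ii), every standard truly playable enriched model satisfies
\begin{equation}\label{eq:O}
\Val(u,[\Oo]\phi)=\Val(u,[\varnothing]\phi).
\end{equation}

\subsection{The playable and the truly playable logic}

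\begin{definition}\label{def:logic}
The logic $\logic{P}_n$ is the least set of $\lang$-formulas that contains the propositional tautologies of $\luk_n$ and the first group of axioms below, and is closed under Modus Ponens, Uniform Substitution and Monotonicity (from $\phi\to\psi$ infer $[C]\phi\to[C]\psi$, for each coalition $C$). The logic $\logic{TP}_n$ is defined in the same way in $\lang^+$, using both groups.
\begin{framed}
\noindent\textbf{Axioms of $\logic{P}_n$}, for all coalitions $C,D$ with $C\cap D=\varnothing$
\begin{enumerate}
\item[(0)] $[C]1$,
\item[(1)] $[C](p\odot p)\leftrightarrow([C]p\odot[C]p)$,
\item[(2)] $[C](p\oplus p)\leftrightarrow([C]p\oplus[C]p)$,
\item[(3)] $\neg[C]0$,
\item[(4)] $([C]p\wedge[D]q)\to[C\cup D](p\wedge q)$,
\item[(5)] $[\varnothing]p\to\neg[N]\neg p$,
\item[($5'$)] $\neg[\varnothing]\neg p\to[N]p$.
\end{enumerate}
\noindent\textbf{Further axioms of $\logic{TP}_n$}
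\begin{enumerate}
\item[(6)] $[\Oo]1$,
\item[(7)] $[\Oo]p\leftrightarrow[\varnothing]p$,
\item[(8)] $[\varnothing](p\to q)\to([\varnothing]p\to[\varnothing]q)$.
\end{enumerate}
\end{framed}
\noindent
Replacing the tautologies by an axiomatic base for them, as in \cite{KT}, gives the same logics. We write $\vdash_{\logic{L}}\phi$ for $\phi\in\logic{L}$.
\end{definition}

\begin{lemma}\label{lem:sound}
The theorems of $\logic{P}_n$ are valid in all playable $\luk_n$-frames, and those of $\logic{TP}_n$ are valid in all standard truly playable enriched $\luk_n$-frames.
\end{lemma}
\begin{proof}
The rules preserve validity in any frame whose effectivity functions are outcome monotonic. Axioms (0)--(4) and ($5'$) transcribe conditions of Definition~\ref{def:play}, axiom (6) is trivially valid, and (7) is \eqref{eq:O}. For the other two axioms, fix a state $u$ and write $E$ for $E(u)$.

Axiom (5) asks that $a+b\leq1$, where $a=E(\varnothing,f)$ and $b=E(N,\neg f)$. If $a+b>1$, then $a,b>0$ and $\tau_a(f)\wedge\tau_b(\neg f)=0$. So \eqref{eq:hom} and superadditivity give $E(N,0)=1$, contrary to safety. Axiom (8) asks that $E(\varnothing,f\to g)\odot E(\varnothing,f)\leq E(\varnothing,g)$. This follows from $(f\to g)\odot f\leq g$, because $E(\varnothing,-)$ is the minimum over a fixed set by Lemma \ref{lem:true}(ii).
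\end{proof}

\begin{remark}\label{rem:axioms}
The lists in \cite{KT} consist of (1)--(8), without (0) and ($5'$). The omission appears to be a slip: (0) is needed in the proof of \cite[Lemma 5.17]{KT}, and the proof of \cite[Proposition 5.16]{KT} invokes (5) where it uses ($5'$). Neither (0) nor ($5'$) follows from all the other axioms, in either language. Indeed, on any set $S$ of states, consider two enriched frames.
\begin{enumerate}
\item[(a)] Let $R$ be equality, let $E(u)(C,f)=f(u)$ for $C\in\{\varnothing,N\}$, and let $E(u)(C,f)=0$ for the other coalitions. All axioms are valid except (0).
\item[(b)] Let $R=S\times S$ and $E(u)(C,f)=\min f$ for every $C$. All axioms are valid except ($5'$), which would say that $\max f\leq\min f$.
\end{enumerate}
The rules preserve validity in both frames. Since (0) and ($5'$) are valid in every playable frame, the completeness theorems are false for the literal lists, and any logics for which they hold must contain these two axioms.
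\end{remark}

\section{Completeness by way of a finite model}\label{sec:comp}

Let $\logic{L}$ be $\logic{P}_n$ or $\logic{TP}_n$. A \emph{valuation} is a map from the formulas of its language to $\luk_n$ that commutes with $1$, $\neg$ and $\to$. Let $W$ be the set of valuations that send all of $\logic{L}$ to $1$. For all formulas $\phi,\psi$, all $u\in W$ and all coalitions $C$, we have:
\begin{enumerate}
\item[(W1)] $\vdash_{\logic{L}}\phi$ if and only if $v(\phi)=1$ for all $v\in W$;
\item[(W2)] if $v(\phi)\leq v(\psi)$ for all $v\in W$, then $u([C]\phi)\leq u([C]\psi)$;
\item[(W3)] $u([C]\tau_a(\phi))=\tau_a(u([C]\phi))$ for $0<a\in\luk_n$.
\end{enumerate}
Here (W1) is the propositional Lemma \ref{lem:prop}, (W2) follows from (W1) and Monotonicity, and (W3) follows by repeated use of axioms (1) and (2). We write $\phi\equiv\psi$ if $v(\phi)=v(\psi)$ for all $v\in W$. By (W2), such formulas may be exchanged after $[C]$.

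\subsection{Construction of the finite model}
Fix a formula $\mu$, and let $\Gamma$ consist of its subformulas and a variable $p$. Agreement on $\Gamma$ divides $W$ into at most $(n+1)^{|\Gamma|}$ classes. Choose a set $S\subseteq W$ of representatives, one from each class, and denote by $\bar v\in S$ the representative of $v\in W$.\footnote{The variable $p$ only serves to ensure $|S|\geq2$. Erasing all modalities turns each theorem of $\logic{L}$ into a tautology, so every assignment of values to the variables extends to a member of $W$.}

Each subset of $S$ has a name. For $s\in S$, let $\delta_s$ be the $\wedge$-conjunction of those formulas $\tau_a(\psi)$ and $\neg\tau_a(\psi)$, with $\psi\in\Gamma$ and $a>0$, that have value $1$ under $s$. Then $v(\delta_s)$ is $1$ if $v$ agrees with $s$ on $\Gamma$, and $0$ otherwise. For $X\subseteq S$, put $\delta_X=\bigvee_{s\in X}\delta_s$, with $\delta_\varnothing=0$. Thus
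\begin{equation}\label{eq:name}
v(\delta_X)=\chi_X(\bar v)\qquad\text{for all } v\in W.
\end{equation}
In particular, $\delta_S\equiv1$, $\delta_{X\cap Y}\equiv\delta_X\wedge\delta_Y$ and $\delta_{S\setminus X}\equiv\neg\delta_X$. For $u\in S$ and a coalition $C$, let
\[
H_u(C)=\{X\subseteq S\mid u([C]\delta_X)=1\}.
\]
This family is upward closed by (W2). It contains $S$ by axiom (0), and it does not contain $\varnothing$ by axiom (3). Hence the maximum and the minima below are taken over nonempty sets.

\begin{definition}
The model $\model{M}_\mu$ has $S$ as its set of states, $\Val(u,q)=u(q)$ for $q\in\Prop$, and
\begin{equation}\label{eq:E}
E(u)(C,f)=\max_{X\in H_u(C)}\ \min_{s\in X}f(s).
\end{equation}
If $\logic{L}=\logic{TP}_n$, we make it a standard enriched model by defining $R$ as in \eqref{eq:R}.
\end{definition}

\begin{lemma}\label{lem:playable}
The model $\model{M}_\mu$ is truly playable.
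\end{lemma}
\begin{proof}
Let $u\in S$. By Lemma \ref{lem:true}(i), we need only show that $E(u)$ is playable. Outcome monotonicity is clear from \eqref{eq:E}. A nondecreasing map $t\colon\luk_n\to\luk_n$ commutes with nonempty maxima and minima, so $E(u)(C,t\circ f)=t(E(u)(C,f))$. Taking for $t(x)$ in turn $x\oplus x$, $x\odot x$, $1$ and $0$, we get homogeneity, liveness and safety.

For superadditivity, let $C\cap D=\varnothing$, and let $X\in H_u(C)$ and $Y\in H_u(D)$ attain the maxima that define $E(u)(C,f)$ and $E(u)(D,g)$. Then $X\cap Y\in H_u(C\cup D)$ by axiom (4), and $f\wedge g$ is at least $E(u)(C,f)\wedge E(u)(D,g)$ throughout $X\cap Y$.

For $N$-maximality, put $a=\neg E(u)(\varnothing,\neg f)$ and $X=\{s\in S\mid f(s)\geq a\}$. At each point of $S\setminus X$ the function $\neg f$ exceeds $E(u)(\varnothing,\neg f)$. Hence $S\setminus X\notin H_u(\varnothing)$, that is, $u([\varnothing]\neg\delta_X)<1$. As $\neg\delta_X\equiv\tau_1(\neg\delta_X)$, property (W3) gives
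\[
u([\varnothing]\neg\delta_X)=\tau_1\big(u([\varnothing]\neg\delta_X)\big)=0.
\]
So $X\in H_u(N)$ by axiom ($5'$), and $E(u)(N,f)\geq a$.
\end{proof}

\begin{proposition}[Truth Lemma]\label{prop:truth}
In $\model{M}_\mu$ we have $\Val(u,\phi)=u(\phi)$ for all $\phi\in\Gamma$ and $u\in S$. Consequently, if $\mu$ is true in $\model{M}_\mu$, then $\vdash_{\logic{L}}\mu$.
\end{proposition}
\begin{proof}
We use induction on $\phi$; only the modal steps need an argument. Suppose that the claim holds for $\psi\in\Gamma$. Let $a>0$ and $X=\{s\in S\mid s(\psi)\geq a\}$. Since $\bar v(\psi)=v(\psi)$ for all $v\in W$, identity \eqref{eq:name} gives $\delta_X\equiv\tau_a(\psi)$. For any coalition $C$ the family $H_u(C)$ is upward closed, so by \eqref{eq:E}, the induction hypothesis and (W3),
\begin{align*}
\Val(u,[C]\psi)\geq a &\iff X\in H_u(C)\\
&\iff u([C]\tau_a(\psi))=1 \iff u([C]\psi)\geq a.
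\end{align*}
Thus $\Val(u,[C]\psi)=u([C]\psi)$ for every $C$, whether or not $[C]\psi\in\Gamma$. If $\logic{L}=\logic{TP}_n$, then \eqref{eq:O} applies by Lemma \ref{lem:playable}, and with axiom (7) it yields
\[
\Val(u,[\Oo]\psi)=\Val(u,[\varnothing]\psi)=u([\varnothing]\psi)=u([\Oo]\psi).
\]
This completes the induction. If $\mu$ is true in $\model{M}_\mu$, then $v(\mu)=\bar v(\mu)=\Val(\bar v,\mu)=1$ for all $v\in W$, and $\vdash_{\logic{L}}\mu$ by (W1).
\end{proof}

\subsection{Completeness results for $\logic{P}_n$ and $\logic{TP}_n$}
We can now prove \cite[Theorems 5.18 and 5.29]{KT}.

\begin{theorem}[Completeness of $\logic{P}_n$]\label{thm:P}
Let $\logic{P}_n$ be as in Definition \ref{def:logic}. These four conditions on an $\lang$-formula $\mu$ are equivalent:
\begin{enumerate}
\item $\vdash_{\logic{P}_n}\mu$;
\item $\mu$ is true in all playable $\luk_n$-models;
\item $\mu$ is true in all finite playable $\luk_n$-models;
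\item $\mu$ is true in all truly playable $\luk_n$-models.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:sound} gives (1)$\Rightarrow$(2), the implication (2)$\Rightarrow$(4) is trivial, and Lemma~\ref{lem:true}(i) gives (4)$\Rightarrow$(3). Under (3), the formula $\mu$ is true in $\model{M}_\mu$ by Lemma \ref{lem:playable}, and (1) follows from Proposition \ref{prop:truth}.
\end{proof}

\begin{theorem}[Completeness of $\logic{TP}_n$]\label{thm:TP}
Let $\logic{TP}_n$ be as in Definition \ref{def:logic}. These three conditions on an $\lang^+$-formula $\mu$ are equivalent:
\begin{enumerate}
\item $\vdash_{\logic{TP}_n}\mu$;
\item $\mu$ is true in all standard truly playable enriched $\luk_n$-models;
\item $\mu$ is true in all finite standard playable enriched $\luk_n$-models.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:sound} gives (1)$\Rightarrow$(2), and Lemma \ref{lem:true}(i) gives (2)$\Rightarrow$(3). The enriched model $\model{M}_\mu$ is finite, standard and playable, so Proposition \ref{prop:truth} gives (3)$\Rightarrow$(1).
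\end{proof}

\begin{remark}\label{rem:K}
Kroupa and Teheux leave open whether axiom (8) can be dropped from $\logic{TP}_n$ \cite[Section 5.3]{KT}. In fact (5), (6) and (8) can all be dropped from Definition \ref{def:logic} at once. None of them was used in constructing $\model{M}_\mu$ or in proving Lemma \ref{lem:playable} and Proposition \ref{prop:truth}, so these apply to the smaller logic. A theorem $\mu$ of the full logic is true in the resulting model by Lemma \ref{lem:sound}, and is therefore a theorem of the smaller one.

Axiom (8) is redundant in the literal list of \cite{KT} too, since it follows from (1), (2), (4) and the rules. To see this, note that (W1)--(W3) hold for the logic with just these modal axioms. Given $u\in W$, put $a=u([\varnothing](p\to q))$, $b=u([\varnothing]p)$ and $c=a\odot b$. By (W1) it suffices to show that $u([\varnothing]q)\geq c$, and we may assume $c>0$. By (W3) and axiom (4),
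\[
u\big([\varnothing](\tau_a(p\to q)\wedge\tau_b(p))\big)=1.
\]
Under every valuation, $\tau_a(p\to q)\wedge\tau_b(p)$ is bounded above by $\tau_c(q)$, so (W2) and (W3) finish the argument. For Kripke semantics, compare the axiomatization by meets and thresholds in \cite[Section 4]{KPT}.
\end{remark}

\section{Conclusions and future research}

Both completeness theorems rest on the single definition \eqref{eq:E}, which recovers graded effectivity from the ability of coalitions to enforce two-valued formulas. We close with two directions that the argument does not cover.
\begin{enumerate}
\item A non-theorem with $m$ subformulas fails in a model with at most $(n+1)^{m+1}$ states, so both logics are decidable. This bound does not determine their complexity, a question raised in \cite[Section 6]{KT}.
\item Every effectivity function of the form \eqref{eq:E} is homogeneous. Coalition logics without axioms (1) and (2) would therefore need a different passage from sets of states to functions.
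\end{enumerate}

\appendix
\section{Finite {\L}ukasiewicz chains}\label{app}

The basic operations on $\luk_n$ are $\neg x=1-x$ and $x\to y=\min(1,1-x+y)$. They define $0=\neg1$, the minimum $\wedge$, the maximum $\vee$, and
\[
x\oplus y=\min(1,x+y),\quad x\odot y=\max(0,x+y-1),\quad x\leftrightarrow y=1-|x-y|.
\]
We have $x\to y=1$ exactly when $x\leq y$, and $x\leq y\to z$ exactly when $x\odot y\leq z$. A \emph{tautology} is a propositional formula whose value in $\luk_n$ is always $1$. See \cite{CDM} for background. The first lemma below goes back to Ostermann \cite{Ost}, and the second is the usual strong completeness of finite-valued {\L}ukasiewicz logic.

\begin{lemma}\label{lem:tau}
For $0<a\in\luk_n$, the map $\tau_a$ is a composition of copies of $\tau_\oplus(x)=x\oplus x$ and $\tau_\odot(x)=x\odot x$.
\end{lemma}
\begin{proof}
Both maps are nondecreasing, so it suffices to send the pair $(a-\frac1n,a)$ to $(0,1)$. To a pair $x<y$ apply $\tau_\oplus$ if $y\leq\frac12$, and $\tau_\odot$ if $x\geq\frac12$. Each such step doubles $y-x$, so after finitely many steps $x<\frac12<y$. Now $\tau_\odot$ gives $(0,2y-1)$ with $2y-1>0$, and iterating $\tau_\oplus$ leads to $(0,1)$.
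\end{proof}

\begin{lemma}\label{lem:prop}
Let $\logic{L}$ be a set of formulas of $\lang$ or of $\lang^+$ that contains all substitution instances of tautologies and is closed under Modus Ponens. If every valuation sending all of $\logic{L}$ to $1$ also sends $\phi$ to $1$, then $\phi\in\logic{L}$.
\end{lemma}
\begin{proof}
A valuation amounts to an arbitrary assignment of values to the variables and to the formulas that begin with a modality. The valuations thus form a power of the finite discrete space $\luk_n$. This space is compact, and each set $\{v\mid v(\psi)=1\}$ is clopen. Hence there are $\theta_1,\dots,\theta_k\in\logic{L}$ such that $v(\theta_1)=\dots=v(\theta_k)=1$ implies $v(\phi)=1$. Let $\eta_1,\dots,\eta_{kn}$ list each $\theta_j$ exactly $n$ times. Under any valuation $v$, the formula $\eta_1\to(\eta_2\to\cdots(\eta_{kn}\to\phi)\cdots)$ has value
\[
\min\Big(1,\ v(\phi)+n\sum_{j=1}^k\big(1-v(\theta_j)\big)\Big)=1.
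\]
It is therefore a substitution instance of a tautology, and Modus Ponens gives $\phi\in\logic{L}$.
\end{proof}

\end{document}
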